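# Nearly Linear and Sublinear Time Algorithms for the Random Cluster Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $m$ clusters of a random cluster graph can be recovered exactly when their sizes are arbitrary and $m$ may grow polynomially with the number $n$ of vertices. Our first algorithm runs in time nearly linear in the number of edges, at every density, and works down to the Kesten–Stigum bound plus a logarithmic term. On dense graphs well above this bound it reads only a small part of the input. When the edge probabilities differ by a constant, our second algorithm handles clusters of size at least $C\sqrt{n\log n}$ in time $O(n^{1.626})$, or $O(n^{25/16+\epsilon})$ with the matrix multiplication bounds announced in 2026. On its smaller range, the algorithm of Shamir and Tsur takes up to $n^{5/2-o(1)}$ time.

## 1 Introduction

In the *random cluster graph* model, also called the planted partition model, $n$ vertices are divided into hidden *clusters* $V_1,\dots,V_m$. The edges of $G=(V,E)$ appear independently, with probability $p$ inside a cluster and probability $r<p$ between clusters. The *clustering problem* asks for the exact partition. We write
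$$k=\min_i|V_i|,\qquad \Delta=p-r,\qquad \sigma^2=r(1-r),\qquad \nu=\sigma^2+\Delta\le p .$$

An algorithm for this problem is judged by the range of $k$ that it handles and by its running time. Shamir and Tsur [20] solved the problem for clusters of almost equal sizes when $k=\Omega(\Delta^{-1}\sqrt n\log n)$, and for arbitrary sizes under a stronger requirement. Their running times are $O((m/\log n+1)n^2)$ and $O(mn^2/\log n)$, respectively. Later work widened the range by using convex programs or singular value decompositions. We improve the range and the time together, with no assumption on the ratios between the cluster sizes.

As in [20], the algorithms are given $\Delta$ and $m$, but not $p$ or $r$. Arithmetic operations have unit cost, and the time bounds hold with probability $1-O(1/n)$.

**Theorem 1.1.** *For every constant $\epsilon\in(0,1]$ there are a constant $C$ and an algorithm that, given a number $h$ with*
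$$k\ \ge\ h\ \ge\ \frac{(1+\epsilon)\sigma^2m+C\nu\log n}{\Delta^2},\tag{1}$$
*finds all the clusters with probability $1-O(1/n)$. If $G$ is given by its adjacency matrix, the running time is*
$$O\big(nh+nm\nu\Delta^{-2}+m^2h^2\log n\big)=O(n^2\log n).$$
*If $G$ is given by adjacency lists, the running time is $O((n+|E|)\log^3n)$.*

In particular, if $k\ge C(m+\log n)/\Delta^2$, we may take $h$ equal to this bound and obtain the running time
$$O\big(n(m+\log n)\Delta^{-2}+m^2(m+\log n)^2\Delta^{-4}\log n\big).\tag{2}$$
The hypotheses of both theorems of [20] imply $k=\Omega(m\Delta^{-2}\log^2n)$, because $n\ge mk$. So (2) applies throughout their range, where it is $O(n^2/\log n)$. Its second term is smaller than the corresponding terms of [20] by a factor $\Omega(m)$.

For a constant gap $\Delta$ we save a further polynomial factor. Let $\omega_2$ be the exponent of multiplying an $m\times m^2$ matrix by an $m^2\times m$ matrix.

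**Theorem 1.2.** *For every constant $\epsilon\in(0,1]$ there are a constant $C'$ and an algorithm that finds all the clusters with probability $1-O(1/n)$ whenever $\Delta\ge\epsilon$ and $k\ge C'm\log n$. Given the adjacency matrix, it runs in time*
$$O\big(n(m+\log n)+m^{\omega_2+\epsilon}\big)=O(n^{\omega_2/2+\epsilon}).$$

The requirement on $k$ holds if $k\ge\sqrt{C'n\log n}$. The published bound $\omega_2\le3.250035$ [2] gives time $O(n^{1.626})$. The preprints [3, 22], which build on [17], show $\omega_2\le25/8$. This gives time $O(n^{25/16+\epsilon})$, and $O(n(m+\log n))$ for all $m\le n^{8/17-\epsilon}$.

The first term in (2) and in Theorem 1.2 matches known lower bounds. For $p,r=(1\pm\Delta)/2$, every algorithm must inspect $\Omega(nm/\Delta^2)$ pairs, even on nearly balanced instances [14] (see also [18]), and there is also a lower bound of $\Omega(n\log n/\Delta^2)$ [25]. We do not claim that the second terms, or the constants $C$ and $C'$, are optimal.

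### 1.1 Previous Results

Table 1 lists the results closest to ours. When comparing its rows, note that $k\ge c\sqrt n/\Delta$ implies $k\ge c^2m/\Delta^2$.

| Paper | Sizes | Requirement on $k$ | Complexity |
|---|---|---|---|
| Shamir & Tsur [20] | almost equal | $\Omega(\Delta^{-1}\sqrt n\log n)$ | $\tilde O(nm\Delta^{-2}+m^5\Delta^{-4})$ |
| Shamir & Tsur [20] | any | $\Omega(\Delta^{-1}\sqrt{n\log n}(\sqrt{\log n}+\Delta^{-\epsilon}))$ | $\tilde O(nm^2+nm\Delta^{-2}+m^5\Delta^{-4-4\epsilon})$ |
| Chen & Xu [7] | equal | $\Omega((\sigma^2m+\nu\log n)\Delta^{-2})$ | convex program |
| Mazumdar & Saha* [14] | any | $\Omega(m\Delta^{-4}\log n)$ | $\tilde O(nm\Delta^{-2}+m(m^2\Delta^{-4})^{\omega})$ |
| Xia & Huang* [25] | any | $\Omega(m^4\Delta^{-2}\log n)$ | polynomial |
| Mukherjee et al. [16] | any | $\Omega(\Delta^{-1}\sqrt{\nu n}\log n)$ | repeated SVD |
| Zurek & Chen [26] | any | $\Omega(\Delta^{-1}\sqrt{pn\log n})$ | semidefinite program |
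| Theorem 1.1 | any | (1) | $\tilde O(nm\Delta^{-2}+m^4\Delta^{-4})$, or $\tilde O(n+\lvert E\rvert)$ |
| Theorem 1.2, $\Delta=\Omega(1)$ | any | $\Omega(m\log n)$ | $O(n(m+\log n)+m^{\omega_2+\epsilon})$ |

*Table 1: Exact recovery with many clusters. The notation $\tilde O$ hides powers of $\log n$, and $\omega$ is the exponent of square matrix multiplication. Starred rows assume $p,r=(1\pm\Delta)/2$. The row of Theorem 1.1 uses the smallest allowed $h$.*

The spectral algorithms of McSherry [15] and Vu [24] project on $m$ singular vectors. The methods of [16, 26] tolerate small clusters, and can be repeated after the large clusters are removed. For equal sizes, the range of [7] agrees with (1) up to a constant factor.

When $\sigma^2m\gg\nu\log n$ and the sizes are equal, (1) is the Kesten–Stigum bound up to a factor $1+\epsilon+o(1)$. Chin, Mossel, Sohn and Wein [8] proved that low-degree polynomials fail even at partial recovery below this bound, for $m\le n^{1/2-\Omega(1)}$ and $p\le1/2$. This is evidence that the leading constant in (1) cannot be lowered in that regime. They also gave partial recovery algorithms above the bound, and below it for $m\gg\sqrt n$.

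The papers [14, 18, 25] minimize the number of inspected pairs while allowing polynomial time. For arbitrary sizes, the algorithm of [25] inspects $O(n(m+\log n)\Delta^{-2}+m^8\Delta^{-4}\log^3n)$ pairs. The bound (2) is smaller and counts all operations. Sublinear time algorithms for a single planted clique appear in [12].

The new matrix multiplication bounds [3, 22] also reduce one step of block power iteration with $m\le\sqrt n$ vectors to $n^{2+o(1)}$ time. By itself this gives neither sublinear time nor nearly linear time on sparse graphs. Theorem 1.1 does not use these algorithms.

### 1.2 Outline of our approach

The algorithm of [20] finds a subset of one cluster, extends it to the whole cluster, and starts again. The expensive search is therefore done $m$ times. We keep the plan of extending such subsets, which we call *cores*, but the total cost of our searches is within a constant factor of the bound for a single search. There are three parts.

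**Pooling.** Vertices arrive in random order, in rounds of geometrically growing size. A vertex whose cluster has no core waits in a pool. A cluster receives a core once about $h$ of its vertices are waiting. Hence the pool always has $O(mh)$ vertices, whatever the cluster sizes are.

**Filtering.** We apply a polynomial of degree $O(\log n)$ in the adjacency matrix of the pool to $O(\log n)$ random vectors. This exposes simultaneously all clusters that have about $h$ vertices in the pool.

**Assignment.** Each remaining vertex is compared with all cores by a sequential test that spends little time on the wrong ones.

Several ingredients come from earlier work:

- A pool of unassigned vertices is used in [14], and assignment is treated as a bandit problem in [25].
- Filtering a few random vectors is the idea of compressive spectral clustering [19, 21]; see also [11]. Holding out vertices to gain independence appears in [15, 20].
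- The eigenvalue and overlap formulas in Lemma 4.5 are known for perturbations of fixed rank [5]. Our perturbation has rank up to $m+1$. We handle it with self-avoiding paths, a tool used for block models in [13], and a resolvent argument of the kind used in [9].
- Theorem 1.2 replaces the filter by counts of common neighbors, as in [14]. Finding correlated pairs by fast matrix multiplication follows [23].

Section 2 collects the probabilistic tools. Section 3 reduces the problem to finding cores in a pool, and Section 4 analyzes the filter. Sections 5 and 6 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

Let $A$ be the adjacency matrix of $G$, and $A_S$ its restriction to a vertex set $S$. Every entry of $A$ has variance at most $\nu$, and $\nu\ge\Delta$. For a real or complex matrix $Y$ with rows $Y_x$, we write $\|Y\|$ for the operator norm, $\|Y\|_F$ for the Frobenius norm, and $\|Y\|_{\rm row}=\max_x\|Y_x\|$. Note that $\|YZ\|_{\rm row}\le\|Y\|_{\rm row}\|Z\|$.

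We fix
$$\alpha=\epsilon/100,\qquad \eta=\alpha^2,\qquad C=\delta^{-5},$$
where $\delta>0$ is sufficiently small in terms of $\epsilon$. In error estimates, constants hidden by $O(\cdot)$ may depend on $\epsilon$ but not on $\delta$. We assume that $n$ is large, and all $o(1)$ terms are uniform in the other parameters of the model. Each tail bound is applied with failure probability $O(n^{-20})$, and we intersect at most $n^{10}$ such events. The abbreviation *w.h.p.* refers to these intersections.

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use four known results.

**Theorem 2.1** ([10, Section 4.3]). *Let $W$ be a symmetric matrix of order at most $n$ whose entries on and above the diagonal are independent, centered, and at most $K$ in absolute value. Let $s^2=\max_x\sum_y\operatorname{Var}W_{xy}$. For every constant $\zeta>0$, w.h.p. $\|W\|\le(2+\zeta)s+O_\zeta(K\sqrt{\log n})$.*

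**Theorem 2.2** (Talagrand; see [6, Chapter 7]). *A convex $L$-Lipschitz function of independent variables, each confined to an interval of length $K$, is w.h.p. within $O(LK\sqrt{\log n})$ of its median.*

**Theorem 2.3** (Talagrand, Bousquet; see [6, Chapter 12]). *Let $w$ be a vector with independent centered entries, where $|w_x|\le K$ and $\operatorname{Var}w_x=s_x\le s$. For a fixed matrix $Y$, w.h.p.*
$$\|w^TY\|=O\Big(\big(\textstyle\sum_xs_x\|Y_x\|^2\big)^{1/2}+\sqrt{s\log n}\,\|Y\|+K\log n\,\|Y\|_{\rm row}\Big).$$

This is the inequality for suprema of empirical processes, applied to the norm as a supremum of linear forms. The first term bounds the expectation.

**Theorem 2.4** ([1], with polarization). *Let $\Omega$ have $d\ge C\log n$ columns and independent uniform entries $\pm d^{-1/2}$. For fixed vectors $x,y$, w.h.p. $\langle\Omega^Tx,\Omega^Ty\rangle=\langle x,y\rangle+O(\sqrt{\log n/d})\,\|x\|\|y\|$.*

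## 3 The basic algorithm

The basic algorithm has two parameters $h$ and $\chi$, which must satisfy
$$h\le k,\qquad \chi\le\alpha,\qquad \chi h\ge\alpha C\nu\Delta^{-2}\log n.\tag{3}$$
Put $b=\lceil(1-\alpha)\chi h\rceil$. For now the algorithm also receives a fixed *valid estimate* of $r$, meaning a number $\hat r\in[0,1]$ with $|\hat r-r|\le\delta^2\Delta$. Section 3.1 removes this assumption.

A pair of disjoint vertex sets $S,T$ is *admissible* if for every $i$:

**(A1)** $|S\cap V_i|\le(1+3\alpha)h$ and $|T\cap V_i|\le2b$.

**(A2)** If $|T\cap V_i|\ge b$, then $|S\cap V_i|\ge(1-4\alpha)h$.

We call a procedure Find$(S,T,\hat r)$ *correct* if, for every fixed admissible pair and valid estimate, w.h.p. it returns exactly those sets $T\cap V_i$ that have at least $b$ vertices. Sections 5 and 6 give two such procedures.

```
Solve(G, r̂):
1: Give each vertex v a uniform label ℓ(v) in [0,1], and tag it with
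   probability χ, all independently. Let P be empty.
2: For t = 0,1,..., until the first round with ρ_t = 1 is completed, do
3:    Let ρ_t = min(1, (1+α)^t h/(2n)).
4:    Add to P all vertices with ℓ(v) ≤ ρ_t that were not added earlier.
5:    For each v in P: if Assign(v) returns a core, attach v to that
      core and remove v from P.
6:    Let T be the set of tagged vertices of P, and S = P − T.
7:    Make each set returned by Find(S,T,r̂) a core, and remove it from P.
8: Perform step 5 once more. Output each core with its attached vertices.
```

Procedure Assign uses the threshold $\theta=\hat r+\Delta/2$, which lies in $[r+\Delta/4,\,p-\Delta/4]$. It reads each core in increasing order of vertex number.

```
Assign(v):
1: Set c_K = 0 for every core K.
2: For j = 1,2,..., while some core has unread vertices, do
3:    For each core K do
4:       While c_K > −j and K has an unread vertex, read the next
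         vertex w of K and add A_vw − θ to c_K.
5:       If all of K has been read and c_K > 0, return K.
6: Return 'none'.
```

Let $V_i^t=\{v\in V_i:\ell(v)\le\rho_t\}$. Let $t_i$ be the first round in which $V_i^t$ has at least $b$ tagged vertices, and let $K_i$ be the set of these vertices. Define $P_t=\bigcup_{i:\,t_i\ge t}V_i^t$. These sets depend only on the labels and tags, and not on the edges.

**Lemma 3.1.** *W.h.p. every $t_i$ exists, the untagged and tagged parts of every $P_t$ form an admissible pair, and $\sum_t|P_t|=O(mh)$.*

**Proof.** Fix $i$ and $t$, and put $x=\rho_t|V_i|$ and $x'=\max(x,h)$. Since $\chi h\ge\alpha C\log n$, Chernoff's inequality shows that w.h.p. neither of the following events happens:

1. The number of tagged vertices of $V_i^t$ differs from $\chi x$ by more than $\alpha\chi x'$.
2. The number of untagged vertices of $V_i^t$ differs from $(1-\chi)x$ by more than $\alpha x'$.

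Let $t'$ be the first round with $x\ge h$. It exists because $|V_i|\ge h$, and $t'\ge1$. Excluding event 1 gives $t_i\le t'$. For $t\le t'$ we have $x\le(1+\alpha)h$, which gives (A1). If $V_i^t$ has at least $b$ tagged vertices, then excluding event 1 gives $x\ge(1-2\alpha)h$, and excluding event 2 then gives (A2).

For $v\in V_i$, let $X_v$ count the rounds $t\le t'$ with $\ell(v)\le\rho_t$. These variables are independent, and $P[X_v\ge j]\le(1+\alpha)^{2-j}h/|V_i|$ for $j\ge1$. Hence $E[(1+\alpha)^{X_v/2}]\le1+O(h/|V_i|)$. By Markov's inequality for the product, w.h.p. $\sum_vX_v=O(h+\log n)=O(h)$. Summing over $i$ proves the last claim. ∎

**Lemma 3.2.** *If Find is correct and $\hat r$ is valid, then w.h.p. Solve outputs the clusters, and its calls to Find are on the sets $P_t$. The time spent outside Find is $O(nb+nm\nu\Delta^{-2}+m^2hb)$ with the adjacency matrix, and $O((n+|E|)\log n)$ with adjacency lists.*

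**Proof.** Fix labels and tags for which Lemma 3.1 holds. The sets $P_t$ and $K_i$ are now deterministic. There are two failure events:

1. Find errs on some $P_t$.
2. For some $i$ and $v\notin K_i$, the test $\sum_{w\in K_i}(A_{vw}-\theta)>0$ decides wrongly whether $v\in V_i$.

W.h.p. the first event does not happen, since Find is correct. For given $i$ and $v$, the second has probability $\exp(-\Omega(b\Delta^2/\nu))$ by Bernstein's inequality, which suffices by (3). When neither event happens, induction on $t$ shows that the pool at step 6 is $P_t$, and that the new cores are the sets $K_i$ with $t_i=t$. After step 8, every other vertex is attached to the core of its cluster.

We turn to the running time. Maintaining the pool costs $O(n\log n)=O(nb)$. A call to Assign always takes $O(mb)$ time, since $c_K\ge-2b$ throughout. There are $\sum_t|P_t|=O(mh)$ calls that return 'none', and they cost $O(m^2hb)$ in total.

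Each vertex $v\in V_i-K_i$ has one successful call. Let $-D\le0$ be the smallest partial sum of the terms $A_{vw}-\theta$ along $K_i$, including the empty sum. For $\lambda=\Delta/(4\nu)\le1$ and $w\in K_i$,
$$E\big[e^{-\lambda(A_{vw}-\theta)}\big]\le e^{-\lambda\Delta/4+\lambda^2\nu}=1 .$$
The maximal inequality for supermartingales gives $P[D\ge x]\le e^{-\lambda x}$, so $E[D]\le4\nu/\Delta$. The call ends by iteration $L=\lfloor D\rfloor+1$.

Any other core $K$ is read at most until $c_K\le-L$ or $K$ is exhausted. Its increments are independent of $L$, are at least $-1$, and have mean at most $-\Delta/4$. By Wald's identity, given $L$, this takes at most $4(L+1)/\Delta$ reads in expectation.

The cost of the call is thus bounded by a variable that has mean $O(b+m\nu\Delta^{-2})$, is at most $O(mb)$, and depends only on the pairs between $v$ and $\bigcup_lK_l$. These variables are independent for different $v\notin\bigcup_lK_l$. By Bernstein's inequality, their sum is w.h.p. $O(nb+nm\nu\Delta^{-2}+mb\log n)$. The last term is absorbed because $m\log n\le n$.

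With adjacency lists, we obtain the answer of Assign$(v)$ by scanning the neighbors of $v$ and counting those in each core. A core with no neighbor of $v$ fails the test, as $\theta>0$. Each of the $O(\log n)$ rounds then costs $O(n+|E|)$. ∎

### 3.1 Handling unknown edge probabilities

Let $\mathcal T$ be a bound, computable from the input, on the total time of $O(\log n)$ calls to Find on admissible pairs of total size $O(mh)$.

**Lemma 3.3.** *If Find is correct, then w.h.p. the clusters can be found without being given $\hat r$. The time is that of Lemma 3.2 plus $O(\mathcal T)$.*

**Proof.** Put $\xi=\delta^2\Delta/3$. The edge density of a fixed set of $b$ vertices differs from its mean by more than $\xi$ with probability at most
$$2\exp(-\Omega(b^2\xi^2/\nu))\le2\exp(-\Omega(b\log n/\delta)).$$
There are at most $n^b$ such sets. So w.h.p. all of them have density in $[r-\xi,p+\xi]$, and those inside a cluster have density at least $p-\xi$.

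Call the multiples of $\xi$ in $[0,1]$ *grid points*. Compute the density $\bar p$ of any $b$ vertices. For each of the $O(\delta^{-2})$ grid points within $3\Delta$ of $\bar p$, run Solve with that estimate until Find first returns a set of at least $b$ vertices, and record the density of $b$ of them. Abandon the run if it exceeds the time $O(n\log n+\mathcal T)$ that a valid estimate needs to reach this point.

The largest grid point not exceeding $r$ is valid and is tried. Hence the largest recorded density $\hat p$ satisfies $|\hat p-p|\le\xi$. The grid point nearest to $\hat p-\Delta$ is within $3\xi$ of $r$, so it is valid, and we run Solve with it. It depends on $G$, but w.h.p. Lemma 3.2 holds for all valid grid points at once. ∎

## 4 The filter procedure

In this section we assume (1) and (3). We fix a valid $\hat r$ and an admissible pair $S,T$ with $N=|S|\ge h/2$ and $|T|\ge b$.

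Let $\phi(x)$ be $0$ for $x\le5\eta$, be $1$ for $x\ge6\eta$, and be linear in between. Let $f$ be its Bernstein polynomial on $[-12,12]$ of degree $d_0=\lceil288\eta^{-2}\log n\rceil$. That is,
$$f(x)=E\big[\phi(24Z/d_0-12)\big],\qquad Z\sim{\rm Bin}\big(d_0,(x+12)/24\big).$$
By Hoeffding's inequality, on $[-12,12]$ we have
$$0\le f\le1,\qquad |f-\phi|=o(1),\qquad f(x)\le1/n\ \text{ for }x\le4\eta.\tag{4}$$

```
Filter(S, T, r̂):
1: If N ≤ 4h/δ², let r̃ = r̂. Otherwise let r̃ be the edge density
   between S and T, rounded to a multiple of 1/n.
2: Let τ̃ = sqrt(r̃(1−r̃)N)/(Δh) and F = f((A_S − r̃·11ᵀ)/(Δh) − 2τ̃·I).
3: Draw an N × d matrix Ω as in Theorem 2.4, with d = ⌈C log n⌉.
4: Compute FΩ by Horner's rule, without forming F. Return r̃ and FΩ.
```

Define
$$\tau=\frac{\sigma\sqrt N}{\Delta h},\qquad \kappa=\frac{\nu}{\Delta^2h},\qquad \mu=\frac Nh,\qquad \gamma=\frac{\tilde r-r}{\Delta}.$$
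By (1) and (A1), $\tau^2\le(1+3\alpha)/(1+\epsilon)\le1-47\alpha$. Together with (1), this gives
$$\tau\le1-23\alpha,\qquad \frac1{\Delta h}\le\kappa\le\frac1{C\log n}.\tag{5}$$

For $v\in S\cup T$, the *noise vector* $w_v\in\mathbb R^S$ has entries $(A_{vx}-E[A_{vx}])/(\Delta h)$. Its entries are at most $\kappa$ in absolute value and have variance at most $\kappa/h$. Outside the cluster of $v$ the variance is $\sigma^2/(\Delta h)^2\le1/(mh)$. The sum of all the variances is $\tau^2+O(\kappa)\le1$.

**Lemma 4.1.** *W.h.p. $|\gamma|\mu\le4$ and $|\gamma|\sqrt\mu\le2\delta$.*

**Proof.** It suffices to show that $|\gamma|\le\min(\delta^2,4/\mu)$. If $\mu\le4/\delta^2$, this holds because $\hat r$ is valid.

Otherwise, the expected density lies in $[r,r+2\Delta/\mu]$ by (A1). The deviation from it is $\frac{\Delta}{\mu|T|}\sum_{v\in T}\sum_xw_v(x)$. By Bernstein's inequality the double sum is w.h.p. $O(\sqrt{|T|\log n})$, which is at most $|T|$ since $|T|\ge\alpha C\log n/2$. Rounding adds at most $1/n\le\Delta/\mu$. ∎

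The number $\tilde r$ takes at most $n+2$ values. By a union bound, we may treat it from now on as a fixed number that satisfies Lemma 4.1.

Let $u_i$ be the indicator vector of $S\cap V_i$ divided by $\sqrt h$, and let $\beta_i=\|u_i\|^2\le1.03$. Let $u_0=\mathbf 1/\sqrt N$, and let $U$ have columns $u_0,\dots,u_m$. Then
$$\|U\|\le2,\qquad\|U\|_F\le2\sqrt m,\qquad\|U\|_{\rm row}\le2/\sqrt h .$$
Let $W$ be the symmetric matrix with rows $w_x$, $x\in S$. Its diagonal is zero. Put
$$B=\sum_{i=1}^mu_iu_i^T-\gamma\mu\,u_0u_0^T=U\Lambda U^T,\qquad M=B+W,\qquad X=M-2\tau I .$$
Here $\Lambda$ is diagonal, $\|\Lambda\|\le4$, and $\|B\|\le6$.

We have $(A_S-\tilde r\mathbf 1\mathbf 1^T)/(\Delta h)=M-pI/(\Delta h)$ and $|\tilde\tau^2-\tau^2|\le|\gamma|\mu/(\Delta h)=o(1)$. Therefore
$$F=f\big(X+o(1)\cdot I\big).\tag{6}$$
By Theorem 2.1 and (5), w.h.p.
$$\|W\|\le2\tau+\eta\le2,\qquad\text{and hence}\qquad\|X\|\le10.\tag{7}$$

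**Lemma 4.2.** *If $Y$ is independent of $w_v$, then w.h.p.*
$$\sqrt h\,\|w_v^TY\|=O\big(\|Y\|_F/\sqrt m+\delta\|Y\|+\delta\sqrt h\,\|Y\|_{\rm row}\big).$$
*If $Y$ has one column, the first term can be omitted.*

**Proof.** Apply Theorem 2.3 with $K=\kappa$ and $s=\kappa/h$, and use $\kappa\log n\le\delta^2$. Separating the cluster of $v$ from the rest gives
$$\sum_xs_x\|Y_x\|^2\le\|Y\|_F^2/(mh)+2\kappa\|Y\|_{\rm row}^2 .$$
For one column, bound this sum by $s\|Y\|^2$ instead. ∎

We need two properties of $F$. The first is that no vertex has much weight in it. This is what allows the graph to be sparse.

**Lemma 4.3.** *W.h.p. $\|F\|_{\rm row}=O(1/\sqrt h)$, and consequently $\|F\|_F=O(\sqrt m)$.*

**Proof.** Assume (7). Fix a complex $z$ with $|z|=2\tau+2\eta$, and let $R=(zI-W)^{-1}$ and $Y=RU$. We first bound $\Xi=\sqrt h\|Y\|_{\rm row}$.

Fix $x\in S$. A prime denotes deletion of the coordinate $x$. Write $w=w_x'$, $\hat R=(zI-W')^{-1}$ and $\hat Y=\hat RU'$. Both $R$ and $\hat R$ have norm at most $1/\eta$. The equation $(zI-W)Y=U$ splits into
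$$Y'=\hat Y+\hat Rw\,Y_x,\qquad zY_x-w^TY'=U_x .$$
Since $\|w\|\le\|W\|\le2$, the first equation gives $\sqrt h\|\hat Y\|_{\rm row}\le(1+2/\eta)\Xi$. Substitute the first equation in the second, and use the Schur complement formula $R_{xx}=(z-w^T\hat Rw)^{-1}$. This gives
$$Y_x=R_{xx}\,(U_x+w^T\hat Y).$$

The matrix $\hat Y$, set to zero if $\|W'\|>2\tau+\eta$, is independent of $w$. It satisfies $\|\hat Y\|=O(1)$ and $\|\hat Y\|_F=O(\sqrt m)$. Lemma 4.2, applied for every $x$, gives $\Xi\le O(1)+O(\delta)\,\Xi$ w.h.p. Hence $\Xi=O(1)$.

We apply this at $n$ equally spaced points of the circle. Since $z\mapsto Y(z)$ is $O(1)$-Lipschitz in operator norm, the bound holds on the entire circle. Cauchy's formula expresses $W^jU$ as the average of $z^{j+1}Y(z)$ over the circle. Therefore, uniformly in $j\ge0$,
$$\|W^jU\|_{\rm row}\le(2\tau+2\eta)^{j+1}\cdot O(1/\sqrt h).$$

Let $\Pi$ project on the eigenvectors of $M$ with eigenvalues at least $2\tau+3\eta$. Such an eigenvector $g$, with eigenvalue $\lambda$, satisfies $g=(\lambda I-W)^{-1}Bg=\sum_{j\ge0}\lambda^{-j-1}W^jBg$. Inverting $M$ on the range of $\Pi$, we get
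$$\Pi=\sum_{j\ge0}W^jU\Lambda U^TM^{-j-1}\Pi,$$
and so
$$\|\Pi\|_{\rm row}\le O(1/\sqrt h)\sum_{j\ge0}\Big(\frac{2\tau+2\eta}{2\tau+3\eta}\Big)^{j+1}=O(1/\sqrt h).$$
By (4) and (6), $\|F\|\le1$ and $\|F-\Pi F\|\le1/n$. This proves the first claim. The second follows from $N\le2mh$. ∎

The second property is that $F$ retains a constant part of each large cluster and keeps different clusters almost orthogonal. We start with fixed powers of $M$.

Let $J_i$ be the symmetric operator on $\ell^2(\{0,1,\dots\})$ with entry $\beta_i$ at $(0,0)$, entries $\tau$ at $(j,j+1)$ and $(j+1,j)$, and zeros elsewhere. Note that $\|J_i\|\le4$. Let $\mathcal E$ be the event $\|W\|\le2$.

**Lemma 4.4.** *For every fixed integer $a\ge0$ and all $i,l\ge1$,*
$$E\Big[\big|u_l^TM^au_i-\langle u_l,u_i\rangle(J_i^a)_{00}\big|\,\mathbf 1_{\mathcal E}\Big]=O_a(\delta)+o(1).$$

**Proof.** For a sequence $\pi=(x_0,\dots,x_j)$ of distinct vertices of $S$, let $W_\pi=W_{x_0x_1}\cdots W_{x_{j-1}x_j}$, and let $s_\pi$ be the product of the variances of these entries. Define
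$$y_j(x)=\sum_{\pi:\,x_0=x}W_\pi\,u_i(x_j).$$
Thus $y_0=u_i$ and $y_1=Wy_0$. Call a random vector $y$ *negligible* if $E\|y\|^2=o(1)$. Throughout the proof $j\le a$, and we use two facts.

- Products of distinct entries of $W$ over different edge sets are orthogonal. A nonempty edge set arises from $O_a(1)$ sequences. So the second moment of a linear combination of such products is at most $O_a(1)$ times the sum of the second moments of its terms.
- The variances in each row of $W$ sum to at most $1$. Summing over $x_0$, then $x_1$, and so on, gives $\sum_\pi s_\pi u_i(x_j)^2\le\beta_i\le2$.

For $j\ge1$ these facts give
$$E\|U^Ty_j\|^2\le O_a(1)\sum_\pi\|U_{x_0}\|^2s_\pi u_i(x_j)^2=O_a(1/h).$$
Hence $U^Ty_j$ and $By_j$ are negligible.

Next, for $j\ge1$ we expand $(Wy_j)(x)=\sum_\pi W_{xx_0}W_\pi u_i(x_j)$ according to the position of $x$ in $\pi$. Terms with $x=x_0$ vanish.

1. The terms with $x\notin\pi$ sum to $y_{j+1}(x)$.
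2. If $x\in\{x_2,\dots,x_j\}$, then $xx_0$ is not an edge of $\pi$, and its variance is at most $\kappa/h$. By the two facts, these terms form a negligible vector.
3. If $x=x_1$, the factor $W_{x_0x_1}$ is squared. As it is a centered and scaled Bernoulli variable, $W_{x_0x_1}^2=\operatorname{Var}W_{x_0x_1}+c_{x_0x_1}W_{x_0x_1}$ for a deterministic coefficient with $|c_{x_0x_1}|\le\kappa$. The second summand contributes a negligible vector. The first, summed over $x_0\notin\{x_1,\dots,x_j\}$, is a deterministic number $\tau^2+o(1)$. Its contribution is therefore $\tau^2y_{j-1}$ plus a negligible vector.

Thus $My_j-y_{j+1}-\tau^2y_{j-1}$ is negligible for $j\ge1$. For $j=0$, the identity $\langle u_0,u_i\rangle=\beta_i/\sqrt\mu$ gives
$$My_0=\beta_iy_0+y_1-\gamma\sqrt\mu\,\beta_iu_0,$$
and the last term has norm at most $3\delta$.

On $\mathcal E$ we have $\|M\|\le8$. By induction on $a$,
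$$M^au_i=\sum_{j\le a}c_{a,j}\,y_j+e_a,\qquad E\big[\|e_a\|\mathbf 1_{\mathcal E}\big]=O_a(\delta)+o(1).$$
Here $c_{a,j}\le3^a$ is the total weight of the walks of length $a$ from $0$ to $j$ on the nonnegative integers. A step up has weight $1$, a step down has weight $\tau^2$, and a loop at $0$ has weight $\beta_i$. A closed walk has equally many steps up and down, so $c_{a,0}=(J_i^a)_{00}$. Taking the inner product with $u_l$ completes the proof, since $U^Ty_j$ is negligible for $j\ge1$. ∎

**Lemma 4.5.** *W.h.p. the following hold for all $i,l\ge1$.*

1. *If $i\ne l$, then $|\langle Fu_i,Fu_l\rangle|\le\alpha$.*
2. *If $\beta_i\ge1-4\alpha$, then $\|Fu_i\|^2\ge18\alpha$.*

**Proof.** We approximate $\phi^2$ in two ways. A polynomial locates the value of $u_l^T\phi^2(X)u_i$, and a sum of resolvents shows that it is concentrated.

Put $\zeta=\alpha/6$. Choose a polynomial $q$ and a finite sum $g(x)=\sum_jc_j/(z_j-x)$ with real $z_j\ge13$, each within $\zeta$ of $\phi^2$ on $[-12,12]$. Such sums are dense in the continuous functions, since a signed measure that annihilates all of them has vanishing moments. Both $q$ and $g$ depend only on $\epsilon$. Define
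$$\Gamma_{il}=\langle u_l,u_i\rangle\,\big(\phi^2(J_i-2\tau I)\big)_{00}.$$

By Lemma 4.4 and Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and $u_l^Tq(X)u_i$ is within $\zeta$ of $\langle u_l,u_i\rangle(q(J_i-2\tau I))_{00}$. In that case
$$|u_l^Tg(X)u_i-\Gamma_{il}|\le\zeta+3\cdot1.03\,\zeta\le4.1\zeta.\tag{8}$$

For $v=u_l\pm u_i$, the function $W\mapsto v^T(z_jI-X)^{-1}v$ is convex and $O(1)$-Lipschitz in Frobenius norm on the convex set $\|W\|\le2$, because $z_jI-X\succeq3I$ there. It extends to all symmetric matrices as a convex function with the same Lipschitz constant. By Theorem 2.2, (5), (7) and polarization, $u_l^Tg(X)u_i$ is w.h.p. within $o(1)$ of a deterministic number. Since (8) has probability at least $1/2$, this number is within $4.1\zeta+o(1)$ of $\Gamma_{il}$.

By (4) and (6), $\|F^2-g(X)\|\le\zeta+o(1)$ on $\mathcal E$. Hence w.h.p.
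$$|\langle Fu_i,Fu_l\rangle-\Gamma_{il}|\le6\zeta=\alpha .$$

(1) If $i\ne l$, then $\langle u_l,u_i\rangle=0$, so $\Gamma_{il}=0$.

(2) Write $\beta=\beta_i$. By (5), $\beta-\tau\ge19\alpha$. The vector $((\tau/\beta)^j)_{j\ge0}$ is an eigenvector of $J_i$ with squared norm $(1-\tau^2/\beta^2)^{-1}$. Its eigenvalue is $\beta+\tau^2/\beta$, which exceeds $2\tau$ by $(\beta-\tau)^2/\beta\ge6\eta$. As $\phi^2\ge0$, we obtain
$$\Gamma_{ii}\ge\beta(1-\tau^2/\beta^2)\ge\beta-\tau\ge19\alpha.\qquad∎$$

## 5 Arbitrary edge probabilities

For $v\in T$, let $a_v\in\mathbb R^S$ have entries $(A_{vx}-\tilde r)/(\Delta\sqrt h)$. If $v\in V_i$, then by Lemma 4.1,
$$a_v=\bar a_v+\sqrt h\,w_v,\qquad\bar a_v=u_i-\gamma\sqrt\mu\,u_0,\qquad\|\bar a_v-u_i\|\le2\delta.\tag{9}$$
Procedure Find compares short sketches of the vectors $Fa_v$. It does so only along edges, which keeps it fast on sparse graphs.

```
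Find(S, T, r̂):
1: If |S| < h/2 or |T| < b, return no sets.
2: Call Filter(S,T,r̂), and compute z_v = (FΩ)ᵀ a_v for all v in T.
3: Let H be the graph on T formed by the edges vv' of G
   with ⟨z_v, z_v'⟩ ≥ 10α.
4: Return the connected components of H that have at least b vertices.
```

**Lemma 5.1.** *Under (1) and (3), procedure Find is correct.*

**Proof.** By (A2), the answer at step 1 is correct. Otherwise the assumptions of Section 4 hold.

The matrix $F$ depends only on the edges inside $S$. The vectors $w_v$, $v\in T$, are independent of these edges and of each other. Condition on the edges inside $S$, assuming (7) and the conclusions of Lemmas 4.3 and 4.5. By Lemma 4.2 with $Y=F$, w.h.p. $\|Fa_v\|=O(1)$ for all $v\in T$.

For distinct vertices $v\in T\cap V_i$ and $v'\in T\cap V_l$,
$$\langle Fa_v,Fa_{v'}\rangle=\langle F\bar a_v,F\bar a_{v'}\rangle+\sqrt h\,w_v^TF(Fa_{v'})+\sqrt h\,w_{v'}^TF(F\bar a_v).$$
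The vectors $F(Fa_{v'})$ and $F(F\bar a_v)$ have norm $O(1)$, and by Lemma 4.3 their entries are $O(1/\sqrt h)$. Each is independent of the noise vector that multiplies it. By the one-column case of Lemma 4.2, the last two terms are w.h.p. $O(\delta)$. Together with (9) and Theorem 2.4, this gives
$$\langle z_v,z_{v'}\rangle=\langle Fu_i,Fu_l\rangle+O(\delta).$$

By Lemma 4.5, $H$ has no edge between different clusters. By the same lemma and (A2), $H$ contains all edges of $G$ inside each set $T\cap V_i$ of size at least $b$. Such a set is disconnected in $G$ with probability at most $\sum_{j\ge1}n^je^{-pjb/2}$. Since $pb\ge\Delta b\ge\alpha C\log n/2$, w.h.p. it is connected. ∎

**Lemma 5.2.** *Let $s=|S\cup T|$. Procedure Find takes $O(s^2\log n+\sqrt n\log^2n)$ time with the adjacency matrix, and $O((n+|E|)\log^2n)$ time with adjacency lists.*

**Proof.** Horner's rule uses $d_0d=O(\log^2n)$ products of $A_S$ with a vector, and $O(s)$ further operations for each. The remaining steps use $O(\log n)$ operations per vertex and per edge inside $S\cup T$, once these edges are listed. This proves the bound for adjacency lists, and the bound for the matrix when $s\le n^{1/4}$.

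For larger $s$ we use the table method of [4]. Split the columns of $A_S$ into blocks of $\lfloor\frac12\log_2s\rfloor$, and store each row of each block as an integer. This takes $O(s^2)$ time once. To multiply by a vector, tabulate all subset sums of its entries within each block, and then make one lookup per row and block. Each product costs $O(s^2/\log s)=O(s^2/\log n)$. ∎

**Proof (Theorem 1.1).** Take $\chi=\alpha$. Then (1) implies (3), and $b\le h$. There are $O(\log n)$ rounds, and the pools have total size $O(mh)$. By Lemma 5.2 we may take $\mathcal T=O(m^2h^2\log n+n)$ for the matrix, and $\mathcal T=O((n+|E|)\log^3n)$ for lists. Lemmas 5.1 and 3.3 now give the correctness and both time bounds. The bound $O(n^2\log n)$ follows from $\nu\Delta^{-2}\le h$ and $mh\le mk\le n$. ∎

## 6 A constant gap

Assume now that $\Delta\ge\epsilon$. Set
$$C'=2C/\epsilon^2,\qquad h=C'm\log n,\qquad\chi=\alpha/m .$$
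If $k\ge h$, then (1) and (3) hold, and $b=O(\log n)$. An admissible pair now has $|T|=O(m\log n)$ and $|S|=O(m^2\log n)$. The saving comes from never reading the pairs inside $S$.

```
Find₂(S, T, r̂):
1: If |S| < h/2 or |T| < b, return no sets.
2: Compute r̃ as in step 1 of Filter.
3: Compute ⟨a_v, a_v'⟩ for all v,v' in T by fast matrix multiplication.
4: Perform steps 3 and 4 of Find with z_v = a_v.
```

**Lemma 6.1.** *Procedure Find$_2$ is correct. On an admissible pair it takes $O(m^{\omega_2+\epsilon/2}\log^3n)$ time.*

**Proof.** As before, step 1 is correct by (A2), and we may fix $\tilde r$ satisfying Lemma 4.1. Let $v\in T\cap V_i$ and $v'\in T\cap V_l$ be distinct. By (9), the mean of $\langle a_v,a_{v'}\rangle$ is $\langle u_i,u_l\rangle+O(\delta)$.

This inner product is a sum of at most $2mh$ independent terms, each at most $1/(\Delta^2h)$ in absolute value. By Hoeffding's inequality, its deviation from the mean is w.h.p.
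$$O\big(\Delta^{-2}\sqrt{m\log n/h}\big)=O(\delta).$$
So it is below $10\alpha$ if $i\ne l$. By (A2), it is above $10\alpha$ if $i=l$ and $|T\cap V_i|\ge b$. The connectivity argument of Lemma 5.1 completes the proof of correctness.

Reading the pairs between $T$ and $S\cup T$ costs $O(m^3\log^2n)$, and $\omega_2\ge3$. The product in step 3 splits into $O(\log^3n)$ products of an $m\times m^2$ matrix by an $m^2\times m$ matrix. ∎

**Proof (Theorem 1.2).** We have $m^2hb=O(m^3\log^2n)$. By Lemmas 6.1 and 3.3, w.h.p. the clusters are found in time
$$O\big(n(m+\log n)+m^{\omega_2+\epsilon/2}\log^4n\big).$$
If $m\le n^{1/5}$, the last term is $O(n)$, since $\omega_2\le4$. Otherwise $\log^4n=O(m^{\epsilon/2})$. Finally, $n\ge mk\ge m^2$, so the total time is $O(n^{\omega_2/2+\epsilon})$. ∎

## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $n,\ m,\ k$ | Number of vertices, number of clusters, smallest cluster size | 1 |
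| $\Delta,\ \sigma^2,\ \nu$ | $p-r$, $\ r(1-r)$, $\ \sigma^2+\Delta$ | 1 |
| $h$ | Approximate number of waiting vertices at which a cluster gets a core | 1 |
| $\alpha,\ \eta,\ \delta,\ C$ | Constants determined by $\epsilon$ | 2 |
| $\chi,\ b$ | Tagging probability, minimum core size | 3 |
| $\hat r,\ \tilde r$ | Rough and refined estimates of $r$ | 3, 4 |
| $\tau,\ \kappa$ | $\sigma\sqrt N/(\Delta h)$, $\ \nu/(\Delta^2h)$ | 4 |
| $\mu,\ \gamma$ | $N/h$, $\ (\tilde r-r)/\Delta$ | 4 |
| $u_i,\ \beta_i$ | Scaled indicator of $S\cap V_i$, its squared norm | 4 |
| $B,\ W,\ F$ | Signal, noise and filter matrices | 4 |
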